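# On two problems of Erdős and Rényi

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Each of $n$ coins is either genuine or false, and the two possible weights are known. A weighing of any set of coins therefore reveals how many false coins it contains. Let $A(n)$ be the least number of weighings, all fixed in advance, that always suffice to find the false coins. The question goes back to H. S. Shapiro and N. J. Fine (see [1]).

In other words, an unknown vector $x\in U=\{0,1\}^n$, with $x_i=1$ when coin $i$ is false, is to be recovered from its inner products $(x,u_1),\dots,(x,u_s)$ with testing vectors $u_1,\dots,u_s\in U$. In a second problem, the test $u$ returns instead the number $c(x,u)$ of places in which $x$ and $u$ agree. Let $B(n)$ be the least number of such tests, again fixed in advance, that determine every $x$.

All logarithms below are to base 2. The main theorem of Erdős and Rényi [1, Theorems 1–4] asserts that

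$$2\le\liminf_{n\to\infty}\frac{A(n)\log n}{n}\le\limsup_{n\to\infty}\frac{A(n)\log n}{n}\le\log 9, \tag{1.1}$$

and that the same holds for $B(n)$. Lindström [2] and Cantor and Mills [3] lowered $\log 9$ to 2, so that

$$\lim_{n\to\infty}\frac{A(n)\log n}{n}=\lim_{n\to\infty}\frac{B(n)\log n}{n}=2. \tag{1.2}$$

We give a simple proof of (1.2), and hence of (1.1). The simplification lies in the upper estimate, which is obtained by counting one sum in two ways.

A small example shows the idea. Take twelve coins, two for each pair $i<j$ of the numbers $1,2,3,4$, and call the corresponding unknowns $x_{ij},y_{ij}\in\{0,1\}$. Mark the first coin of the pair with $i$, and the second with both $i$ and $j$. Weighing the coins marked 1, and then those marked 2, gives

$$f_1=x_{12}+y_{12}+(x_{13}+y_{13}+x_{14}+y_{14}),$$
$$f_2=y_{12}+(x_{23}+y_{23}+x_{24}+y_{24}).$$

No coin occurs in both brackets, so a single weighing gives their total $g$. Then $f_1+f_2-g=x_{12}+2y_{12}$, which identifies both coins. Four weighings for the marks and six for the pairs thus identify all twelve coins. In general we replace the marks by points and the pairs by lines. Each line will identify about $\frac12\log n$ coins, and the number of points will be negligible.

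This is done in § 2, and § 3 transfers the result to $B(n)$. The lower bounds are proved in § 4. In § 5 we obtain also the two remaining theorems of [1], in which success is required only with a given probability. The one non-trivial result quoted is Bertrand's postulate, and it is not needed for (1.1). Earlier proofs, and what is borrowed from them, are discussed in the closing remark.

## § 2. An upper estimate for $A(n)$ by points and lines

Let $r$ be a positive integer. Suppose that we have a set of $v$ elements, called *points*, and at least $\lceil n/r\rceil$ subsets of it, called *lines*, such that

* (a) every line has at least $2^{r-1}$ points;
* (b) two different lines have at most one point in common.

Divide the coins into $\lceil n/r\rceil$ piles of at most $r$ coins, and give each pile a line of its own. Number the coins of each pile $0,1,2,\dots$, and mark coin $j$ with any $2^j$ points of the line of its pile. This is possible by (a). Now make the following weighings.

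* For each point $P$, weigh the coins marked with $P$. Let $f(P)$ be the number of false coins found.
* For each pile, with line $L$, weigh the coins of the *other* piles that are marked with a point of $L$. Let $g(L)$ be the number of false coins found.

Consider the sum of $f(P)$ over the points of $L$. It counts each false coin as many times as that coin has marks on $L$. For coin $j$ of the pile belonging to $L$, this number is $2^j$. For a coin of another pile it is 0 or 1, by (b), so these coins together contribute exactly $g(L)$. Hence

$$\sum_{P\in L}f(P)-g(L)=\sum_j 2^j x_{L,j}, \tag{2.1}$$

where $x_{L,j}$ is 1 if coin $j$ of the pile is false and 0 otherwise. The binary digits of the left-hand side thus show which coins of the pile are false. It follows that

$$A(n)\le\lceil n/r\rceil+v. \tag{2.2}$$

It remains to choose the points and lines. Put

$$r=\left\lfloor\log\frac{\sqrt n}{\log^2 n}\right\rfloor=\frac12\log n-O(\log\log n),$$

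with $n$ so large that $r\ge1$. By Bertrand's postulate (for every real $z\ge1$ there is a prime in $(z,2z]$), choose a prime $q$ with $\sqrt n<q\le2\sqrt n$. As points take the pairs of integers $(t,y)$ with $0\le t<2^r$ and $0\le y<q$. As lines take the sets

$$y\equiv at+b\pmod q\qquad(0\le a,b<q).$$

There are $q^2>n$ lines, each with $2^r$ points. If $(a,b)\ne(a',b')$, then $(a-a')t\equiv b'-b$ has at most one solution $t$ modulo $q$. Since $2^r\le q$, this gives (b). Finally, $v=2^rq\le2n/\log^2n$. Substituting in (2.2), we arrive at

**Theorem 1.** *As $n\to\infty$,*

$$A(n)\le\frac{2n}{\log n}+O\!\left(\frac{n\log\log n}{\log^2n}\right). \tag{2.3}$$

For the upper estimate in (1.1), ordinary straight lines suffice. Put $h=\lceil n^{1/3}\rceil$ and $r=\lfloor\log(h/\log^2n)\rfloor$. Take the integer points with $0\le t<2^r$, $0\le y<2h^2$, and the $h^3\ge n$ lines $y=at+b$ with integers $0\le a<h$, $0\le b<h^2$. For large $n$, conditions (a) and (b) hold and $v=O(n/\log^2n)$. Then (2.2) gives $A(n)\le(3+o(1))\,n/\log n$, and $3<\log9$.

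## § 3. The corresponding estimate for $B(n)$

We use a familiar connection between the two problems (see [11]). If $|x|$ denotes the number of ones in $x$, then

$$c(x,u)=n-|x|-|u|+2(x,u). \tag{3.1}$$

In either problem the test $\mathbf 1=(1,\dots,1)$ returns $|x|$. Hence, when $\mathbf 1$ is among the testing vectors, the answers in one problem determine the answers in the other. Adding this test to an optimal system gives

$$|A(n)-B(n)|\le1. \tag{3.2}$$

Together with Theorem 1 this yields

**Theorem 2.** *As $n\to\infty$,*

$$B(n)\le\frac{2n}{\log n}+O\!\left(\frac{n\log\log n}{\log^2n}\right). \tag{3.3}$$

## § 4. Lower estimates for $A(n)$ and $B(n)$

**Theorem 3.** *For every $n\ge1$,*

$$A(n)\ge\frac{2n}{\log(81n)},\qquad B(n)\ge\frac{2n}{\log(81n)}-1. \tag{4.1}$$

**Proof of Theorem 3.** We prove slightly more, for use in § 5. Let $0<p\le1$, and let $X\subseteq U$ have at least $p2^n$ elements. Suppose that the inner products with $u_1,\dots,u_s\in U$ distinguish the elements of $X$ from one another. We claim that

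$$p\,2^n\le(9\sigma)^s,\qquad\text{where }\sigma=\sqrt{n/p}. \tag{4.2}$$

The integer $z_k(x)=2(x,u_k)-|u_k|$ is the sum of $|u_k|$ of the signs $2x_i-1$. When its square is summed over $U$, the mixed terms cancel and leave $|u_k|2^n\le n2^n$. So the mean of $z_k^2$ over $X$ is at most $\sigma^2$, and the mean of $|z_k|$ over $X$ is at most $\sigma$.

We apply first the inequality of the arithmetic and geometric means, and then the fact that the integer vectors $(z_1(x),\dots,z_s(x))$, $x\in X$, are distinct. This gives

$$|X|\,e^{-s}\le\sum_{x\in X}e^{-(|z_1(x)|+\dots+|z_s(x)|)/\sigma}\le\Big(\sum_{z=-\infty}^{\infty}e^{-|z|/\sigma}\Big)^s. \tag{4.3}$$

The last series equals $1+2/(e^{1/\sigma}-1)\le1+2\sigma\le3\sigma$. Since $3e<9$, (4.2) follows.

Taking $X=U$ and $p=1$ gives the bound for $A(n)$, and (3.2) then gives the bound for $B(n)$. ∎

Theorems 1, 2 and 3 prove (1.2).

## § 5. Both problems with a prescribed probability of success

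Let $0<p<1$. Denote by $s_A(n,p)$ the least number of tests in the first problem, fixed in advance, for which more than $p2^n$ of the vectors $x\in U$ are uniquely determined by their answers. Define $s_B(n,p)$ in the same way for the second problem. The following statement combines Theorems 5 and 6 of [1].

**Theorem 4.** *If $p$ is fixed and $0<p<1$, then*

$$\lim_{n\to\infty}\frac{s_A(n,p)\log n}{n}=\lim_{n\to\infty}\frac{s_B(n,p)\log n}{n}=2. \tag{5.1}$$

**Proof of Theorem 4.** Clearly $s_A(n,p)\le A(n)$. Applying (4.2) to the set $X$ of uniquely determined vectors, we also get

$$s_A(n,p)\ge\frac{2(n+\log p)}{\log(81n/p)}.$$

With Theorem 1 this gives the first limit. Adding the test $\mathbf 1$, as in § 3, shows that $|s_A(n,p)-s_B(n,p)|\le1$, which gives the second. ∎

## Remark on earlier proofs

The earlier proofs known to us that reach the upper estimate in (1.1) are of three kinds.

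1. Erdős and Rényi [1] choose the tests at random. They estimate central binomial coefficients and sum the probability of a collision over all pairs of disjoint sets of coins, treating small and large sets separately. This gives the constant $\log9$ and no explicit tests.
2. Cantor and Mills [3] build the matrix of tests recursively. A proof of this kind carries an induction through about $\log n$ doublings, and must then pass from the special sizes so obtained to general $n$.
3. Lindström [4], [5] uses alternating sums over subsets, or Möbius functions, and Bshouty [6] uses Fourier coefficients. In the Möbius proof, as presented by Jiang and Polyanskii [7], a cancellation lemma makes the system triangular. The groups of coins are then eliminated one after another, and their total size is found by estimating a sum of binary digit sums.

The proof in § 2 has none of these steps. It treats every large $n$ directly, and each pile is read from the single identity (2.1) without knowledge of any other pile. In exchange, it uses more weighings than Lindström's construction. The difference is considerable for small $n$, though asymptotically it affects only the second-order term.

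The closest earlier work is Lindström's. The idea of making a linear combination of weighings display a group of coins as binary digits is his. Moreover, (2.1) can be read as a Möbius sum of the kind used in [5] and [7], taken in the semilattice formed by the empty set, the points and the lines. What we add is the observation that this structure of height two already gives the best constant, and that the general apparatus then reduces to a double count. We have not found this observation in the literature.

The family of lines itself is classical; Kautz and Singleton [13] used graphs of polynomials in this way for superimposed codes. Constant-weight codes, of which our lines are an example, were applied to the second problem by Vaishampayan [8], in a recursive construction that makes the ratio of tests to digits arbitrarily small.

No new idea is claimed for § 4. It is a version of the second moment argument of Moser [9] and the entropy argument of Pippenger [10], arranged so that only a geometric series has to be summed. Lower bounds for $B(n)$ with a sharper second-order term are given by Cohen [12].

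## Summary

A short proof is given of the known theorem that $(2+o(1))\,n/\log_2n$ tests, fixed in advance, are necessary and sufficient to determine a sequence of $n$ zeros and ones. This holds whether the tests report subset sums or numbers of agreements. The upper estimate comes from one counting identity, which rests on the fact that two lines have at most one common point.
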